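\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Gaussian Gray-Wyner network with scalar outputs and a joint quadratic fidelity criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gray-Wyner network when the fidelity criterion couples the outputs of the two receivers. For a memoryless Gaussian source of any dimension and one real output per receiver, we determine the complete region of common and private rates for every prescribed second-moment matrix of source and outputs. It is attained by Zhang-Berger coding with Gaussian test channels and time sharing. Without the common channel, this solves the broadcast coordination problem of Cuff, Permuter and Cover for Gaussian targets with scalar actions. The converse rests on a new extremal inequality for relative entropy. Two counterexamples mark the limits of the result. Gaussian test channels can be strictly suboptimal when both outputs are two-dimensional. They can also be strictly suboptimal for scalar outputs and ordinary mean-squared error, when a rate-limited link precedes the two private channels.
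\end{abstract}
\begin{IEEEkeywords}
Gray-Wyner network, Gaussian optimality, coordination, multiple descriptions, extremal inequalities.
\end{IEEEkeywords}

\section{Introduction}
Gray and Wyner~\cite{GW} asked how one encoder should serve two receivers through a common channel and two private channels. When each receiver is judged separately, they expressed the answer through one auxiliary random variable. For a Gaussian pair under mean-squared error, Sula and Gastpar~\cite{SG} proved that a Gaussian auxiliary gives the best trade-off between the common rate and the sum of the private rates. Yu~\cite{Yu} then found the whole region. Vector sources are treated in~\cite{SG2,SCS}, and second-order rates in~\cite{ZY}.

Often the two outputs are used together. Two actuators drive one plant, two radio heads transmit to the same users~\cite{Park}, or the difference of two reconstructions must be accurate. The cost then contains products of the two outputs, and the theorem of Gray and Wyner no longer applies. Without the common channel, this is the broadcast coordination problem of Cuff, Permuter and Cover~\cite[Section IV-A]{CPC}. They gave an inner bound, based on the two-description scheme of Zhang and Berger~\cite{ZB}, and a cut-set outer bound, and left the gap open. The closest Gaussian converse is Ozarow's~\cite{Oz}, extended to vectors in~\cite{WV}. It uses a noisy copy of the source that makes the two outputs conditionally independent. For a general quadratic cost, such a copy need not exist.

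The main contribution of this paper is the complete rate region for Gaussian sources, scalar outputs and arbitrary second moments (Theorem~\ref{thm:main}). For a scalar source we obtain the least sum rate in closed form (Theorem~\ref{thm:closed}). We also show that Gaussian optimality can fail for two-dimensional outputs (Theorem~\ref{thm:vector}), and in a branching network of the kind studied by Yamamoto~\cite{Yam} (Theorem~\ref{thm:branch}).

\section{The Gray-Wyner Network}
The source $S^n$ consists of independent copies of $S\sim\N(0,K_S)$ in $\R^d$, where $K_S\succ0$. The encoder maps it to three messages $M_j\in\mathcal M_j$, $j=0,1,2$. Receiver $j\in\{1,2\}$ maps $(M_0,M_j)$ to a sequence $U_j^n$. The letters of $U_j^n$ are real numbers, except in Theorem~\ref{thm:vector}. We write $U=(U_1,U_2)$ and $T=(S,U_1,U_2)$. In~\cite{SG}, $S=(X,Y)$, and only $\E(X-U_1)^2$ and $\E(Y-U_2)^2$ are constrained.

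\subsection{Notation}
Logarithms are natural. For matrices, $|K|$ is the determinant, $\preceq$ is the positive semidefinite order, $\langle A,B\rangle=\tr(AB)$, and subscripts select principal submatrices. When a Gaussian reference law $\gamma$ has been fixed, we abbreviate
\[
D(A^n)=D(P_{A^n}\|\gamma_A^{\otimes n}),\qquad
D(A^n|B^n)=\E\,D(P_{A^n|B^n}\|\gamma_{A|B}^{\otimes n}).
\]
The second quantity is meaningful even when $B^n$ is discrete. The symbol $\gamma$ also denotes marginal and conditional densities of $\gamma$.

\section{The Gaussian Gray-Wyner Network with a Joint Fidelity Criterion}
\begin{definition}
Let $K\succeq0$ have source block $K_S$. The region $\mathcal R(K)$ consists of all $(R_0,R_1,R_2)\in\R_+^3$ such that, for every $\epsilon>0$, some code satisfies
\[
\frac1n\log|\mathcal M_j|\le R_j+\epsilon\quad(j=0,1,2),\qquad
\Big\|\frac1n\sum_{i=1}^n\E[T_iT_i^\top]-K\Big\|\le\epsilon .
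\]
\end{definition}
Consider any constraints of the form $\E[T^\top A_kT]\le\Delta_k$ that keep the output power bounded. By compactness, their rate region is the union of $\mathcal R(K)$ over the matrices with $\langle A_k,K\rangle\le\Delta_k$.

It is enough to treat $K\succ0$, because
\[
\mathcal R(K)=\bigcap_{\delta>0}\mathcal R\big(K+\delta\diag(0,\dots,0,1,1)\big).
\]
One inclusion follows from the definition. For the other, run a code four times and add the four constants $\sqrt\delta(\pm1,\pm1)$ to its outputs.

For a joint law of $(W,T)$, put
\[
\Theta=I(S;W,U)+I(U_1;U_2|W).
\]
Given $0\prec K'\preceq K$, let $T=W+T'$ with independent $W\sim\N(0,K-K')$ and $T'\sim\N(0,K')$. Let $\mathcal G(K')\subset\R^3$ be defined by
\begin{align}
R_0+R_j&\ge I(S;W,U_j)=\frac12\log\frac{|K_S|\,|K'_{U_j}|}{|K'_{(S,U_j)}|},\qquad j=1,2,\label{eq:G1}\\
R_0+R_1+R_2&\ge\Theta=\frac12\log\frac{|K_S|\,|K'_{U_1}|\,|K'_{U_2}|}{|K'|},\label{eq:G2}\\
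2R_0+R_1+R_2&\ge\Theta+I(S;W)=\Theta+\frac12\log\frac{|K_S|}{|K'_S|}.\label{eq:G3}
\end{align}
Any jointly Gaussian $W$ that leaves $T$ with conditional covariance $K'$ gives the same bounds.

\begin{theorem}\label{thm:main}
For a Gaussian source of any dimension, scalar outputs and $K\succ0$,
\[
\mathcal R(K)=\R_+^3\cap\overline{\operatorname{conv}}\bigcup_{0\prec K'\preceq K}\mathcal G(K').
\]
\end{theorem}
Section~\ref{sec:main} contains the proof.

\begin{remark}
Empirical coordination~\cite{CPC} with target $\N(0,K)$ requires every finite quantization of the target to be attainable as a joint type. Our codes have this property. Conversely, such codes produce second moments close to $K$ when the quantization is fine. Hence the slice $R_0=0$ is the coordination region of the broadcast network, and the inner bound of~\cite[Theorem 7]{CPC} is tight for these targets.
\end{remark}

From now on, $I_j=I(S;U_j)$ and $I_{12}=I(S;U)$ are evaluated under $\N(0,K)$.

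\begin{theorem}\label{thm:closed}
Let $S,U_1,U_2$ be scalars with unit variances and $K\succ0$. Let $\rho_j$ be the correlation of $S$ and $U_j$, with $0<\rho_2\le\rho_1$, and let $r$ be that of $U_1$ and $U_2$. Then
\[
\min_{(0,R_1,R_2)\in\mathcal R(K)}(R_1+R_2)=
\begin{cases}
I_{12},&r\le0,\\
I_{12}-\frac12\log(1-r^2),&0\le r\le\rho_1\rho_2,\\
I_1+I_2,&\rho_1\rho_2\le r\le\rho_2/\rho_1,\\
I_{12}+I_2,&r\ge\rho_2/\rho_1 .
\end{cases}
\]
\end{theorem}

\begin{remark}
The second case is Ozarow's~\cite{Oz}. His argument gives the lower bound $I_{12}+I(Z;U_2)-I(Z;U_2|U_1)$, where $Z$ is $S$ plus Gaussian noise. The extreme noise levels give the cut-set bounds. For $r>\rho_2/\rho_1$, all these bounds are strictly below the optimum.
\end{remark}

The restriction to scalar outputs in Theorem~\ref{thm:main} cannot be dropped.

\begin{theorem}\label{thm:vector}
Let $S,U_1,U_2$ each take values in $\R^2$. There are $K\succ0$ and $R\in\mathcal R(K)$ such that $(R,K)$ lies outside the closed convex hull of
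\[
\{(\tilde R,\tilde K):\ \tilde K_S=K_S,\ \ \tilde R\in\mathcal G(K')\text{ for some }0\prec K'\preceq\tilde K\}.
\]
\end{theorem}

Finally, consider a \emph{branching network}. The encoder sends one message of rate $R_b$ to a relay, which sends messages of rates $R_1,R_2$ to the receivers. The source is $S=(X,Y)$, with unit variances and correlation $\rho\in(0,1)$. By Lemma~\ref{lem:code} below, a joint law of $(W,T)$ achieves
\begin{equation}\label{eq:branch}
R_b\ge I(S;W,U),\quad R_1+R_2\ge\Theta+I(S;W),\quad
\Delta_1\ge\E(X-U_1)^2,\quad\Delta_2\ge\E(Y-U_2)^2 .
\end{equation}
The \emph{Gaussian region} is the closed convex hull of these tuples $(R_b,R_1+R_2,\Delta_1,\Delta_2)$ over jointly Gaussian laws.

\begin{theorem}\label{thm:branch}
Let $0<\Delta<1-\rho$ and $(1-\Delta)^2<\rho(\rho+\Delta)$, for instance $\rho=1/2$ and $\Delta=2/5$. Fix $\Delta_1=\Delta_2=\Delta$ and $R_b=\frac12\log\frac{1-\rho^2}{\Delta^2}$. Then some achievable sum rate $R_1+R_2$ is strictly below the least one in the Gaussian region.
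\end{theorem}
Theorems~\ref{thm:closed}--\ref{thm:branch} are proved in Sections~\ref{sec:closed}--\ref{sec:branch}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\subsection{Preliminary Results}
The main tool is the following inequality.

\begin{theorem}\label{thm:ext}
Let $\gamma$ be a nondegenerate centered Gaussian law of a pair of vectors $(S,V)$, and let $Z$ be a nonzero real linear form in $(S,V)$. Put $N=S-\E_\gamma[S|V]$, and let $\Sigma_S,\Sigma_N$ be the covariances of $S,N$ under $\gamma$. Suppose that $0\le a\le1\le b$ and that, for all values of $(S,V)$,
\begin{equation}\label{eq:quad}
\frac{Z^2}{\Var_\gamma Z}\le a\,S^\top\Sigma_S^{-1}S+b\,N^\top\Sigma_N^{-1}N .
\end{equation}
Then, for every $n$ and every law of $(S^n,V^n)$ with finite second moments,
\begin{equation}\label{eq:ext}
D(Z^n)\le a\,D(S^n)+b\,D(S^n|V^n).
\end{equation}
\end{theorem}
\begin{proof}
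See Appendix~\ref{app:ext}.
\end{proof}
Condition \eqref{eq:quad} is necessary, since it is \eqref{eq:ext} for translates of $\gamma$. The case $a=b=1$ amounts to Ozarow's argument.

We describe a rate triple by its \emph{cut values}
\[
c(R)=(c_0,c_1,c_2)=(R_0+R_1+R_2,\ R_0+R_1,\ R_0+R_2).
\]
This is a linear bijection. Let
\begin{equation}\label{eq:corner}
R^{(1)}=\big(I(S;W),\ I(S;U_1|W),\ I(S,U_1;U_2|W)\big),
\end{equation}
and define $R^{(2)}$ by exchanging the roles of the receivers. By the chain rule,
\begin{equation}\label{eq:segment}
c(\mathcal G(K'))=\operatorname{conv}\{c(R^{(1)}),c(R^{(2)})\}+\R_+^3 .
\end{equation}
For $\lambda=(\lambda_0,\lambda_1,\lambda_2)$ in the probability simplex $\mathcal P$, define
\[
F_\lambda(K')=\min_{R\in\mathcal G(K')}\lambda\cdot c(R),\qquad
g(\lambda)=\inf_{0\prec K'\preceq K}F_\lambda(K'),\qquad
g^*(\lambda)=\inf_{R\in\mathcal R(K)}\lambda\cdot c(R).
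\]
Both $g$ and $g^*$ are concave and upper semicontinuous. The function $g$ is also lower semicontinuous: cut values are nonnegative, so $\lambda'\ge(1-\epsilon)\lambda$ implies $g(\lambda')\ge(1-\epsilon)g(\lambda)$.

The infimum defining $g$ need not be attained. The singular choices $W=U_1$ and $W=U_2$ have the values
\[
\ell_1(\lambda)=\lambda_1I_1+(\lambda_0+\lambda_2)I_{12},\qquad
\ell_2(\lambda)=\lambda_2I_2+(\lambda_0+\lambda_1)I_{12}.
\]
\begin{lemma}\label{lem:deg}
We have $g\le\min(\ell_1,\ell_2)$, so that $\mathcal C_j=\{\lambda\in\mathcal P:g(\lambda)=\ell_j(\lambda)\}$ is compact and convex. If $\lambda$ belongs to neither or to both of $\mathcal C_1,\mathcal C_2$, then the infimum defining $g(\lambda)$ is attained.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:deg}.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}
By \eqref{eq:segment} and separation of convex sets, it suffices to prove $g^*\ge g$ on $\mathcal P$. At the vertices of $\mathcal P$, this follows from $g\le\min(\ell_1,\ell_2)$ and the cut-set bounds $c_0\ge I_{12}$, $c_1\ge I_1$, $c_2\ge I_2$. These hold because Gaussian laws maximize conditional entropy for given second moments.

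\emph{Step 1: first-order conditions.}
Suppose that $\lambda$ is not a vertex and that $K'$ attains $g(\lambda)$. By symmetry, assume $\lambda_1\ge\lambda_2$. Put $\mu_0=\lambda_0+\lambda_1+\lambda_2$ and $\mu_j=\lambda_0+\lambda_j$ for $j=1,2$. Then
\[
\lambda\cdot c(R)=\mu\cdot R,\qquad F_\lambda(K')=\mu\cdot R^{(1)},\qquad
\mu_1\ge\mu_2>0,\qquad\mu_0-\mu_1=\lambda_2\le\mu_2 .
\]
Take $\gamma=\N(0,K')$. For $t=(s,u_1,u_2)$, define a constant $\kappa$ and a symmetric matrix $\Lambda$ by
\begin{equation}\label{eq:iota}
\iota(t)=\lambda_2\log\gamma(s)+\mu_1\log\gamma(s|u_1)+\mu_2\log\frac{\gamma(u_2|s,u_1)}{\gamma(u_2)}
=\kappa-\tfrac12t^\top\Lambda t .
\end{equation}
Let $h_0$ be the entropy of $\N(0,K_S)$. Then $F_\lambda(K')=\mu_0h_0+\kappa-\frac12\langle\Lambda,K'\rangle$. Differentiating the log-determinants in $F_\lambda$ shows that its gradient at $K'$ is $-\Lambda/2$.

The perturbations $K'-\epsilon vv^\top$ and $K'\pm\epsilon(K-K')$ are feasible for small $\epsilon>0$. Therefore
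\begin{equation}\label{eq:kkt}
\Lambda\succeq0,\qquad\langle\Lambda,K-K'\rangle=0 .
\end{equation}

\emph{Step 2: every feasible $K'$ satisfying \eqref{eq:kkt} has $g^*(\lambda)\ge F_\lambda(K')$.}
Let $Z=\E_\gamma[U_2|S,U_1]$. We assume that this linear form is nonzero; otherwise omit all terms involving $Z$. The ratio in \eqref{eq:iota} equals $\gamma(z|u_2)/\gamma(z)$. With $N=S-\E_\gamma[S|U_1]$, it follows that
\[
T^\top\Lambda T=\lambda_2S^\top\Sigma_S^{-1}S+\mu_1N^\top\Sigma_N^{-1}N
+\mu_2\frac{(Z-\beta U_2)^2}{\Var_\gamma(Z|U_2)}-\mu_2\frac{Z^2}{\Var_\gamma Z},
\]
where $\beta=\Var_\gamma Z/\Var_\gamma U_2>0$. Evaluating at $U_2=Z/\beta$ and using $\Lambda\succeq0$ gives \eqref{eq:quad}, with $V=U_1$, $a=\lambda_2/\mu_2$ and $b=\mu_1/\mu_2$.

Take any code, and condition on a value of $M_0$ that has positive probability. Under this conditional law,
\begin{align*}
&-\mu_0h(S^n)+\mu_1H(U_1^n)+\mu_2H(U_2^n)\\
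&\quad\ge-\lambda_2h(S^n)-\mu_1h(S^n|U_1^n)+\mu_2I(Z^n;U_2^n)\\
&\quad=\sum_i\E\iota(T_i)+\lambda_2D(S^n)+\mu_1D(S^n|U_1^n)-\mu_2D(Z^n)+\mu_2D(Z^n|U_2^n)\\
&\quad\ge\sum_i\E\iota(T_i).
\end{align*}
The first inequality uses $H(U_1^n)\ge I(S^n;U_1^n)$ and $H(U_2^n)\ge I(Z^n;U_2^n)$. The last is Theorem~\ref{thm:ext}. All terms are finite: the messages take finitely many values, and Theorem~\ref{thm:ext} bounds $D(Z^n)$.

Now average over $M_0$. Use $I(S^n;M_0)\le\log|\mathcal M_0|$ and $H(U_j^n|M_0)\le\log|\mathcal M_j|$. For every $R\in\mathcal R(K)$, we obtain
\[
\mu\cdot R\ge\mu_0h_0+\kappa-\tfrac12\langle\Lambda,K\rangle=F_\lambda(K'),
\]
where the equality follows from \eqref{eq:kkt}.

\emph{Step 3: the remaining weights.}
By Steps 1--2 and Lemma~\ref{lem:deg}, $g^*\ge g$ holds at the vertices, on $\mathcal C_1\cap\mathcal C_2$, and outside $\mathcal C_1\cup\mathcal C_2$. By semicontinuity it also holds at limits of such points.

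This covers every extreme point $\lambda$ of $\mathcal C_1$. Indeed, suppose that $\lambda\notin\mathcal C_2$ and that $\lambda$ is not a limit of points outside $\mathcal C_1\cup\mathcal C_2$. Then $\mathcal C_1$ contains a neighborhood of $\lambda$ in $\mathcal P$, so $\lambda$ can be extreme only if it is a vertex of $\mathcal P$.

Thus $g^*\ge\ell_1$ at the extreme points of $\mathcal C_1$. Concavity gives $g^*\ge\ell_1=g$ throughout $\mathcal C_1$. The same argument applies to $\mathcal C_2$, which completes the converse.

\subsection{Upper Bound}
The following construction is that of~\cite{ZB,CPC}. It allows vector outputs and non-Gaussian test channels.

\begin{lemma}\label{lem:code}
Let $(W,T)$ have source marginal $\N(0,K_S)$ and finite second moments. Suppose that $I(S;W,U_1)$ and $I(S,W,U_1;U_2)$ are finite. Then $R^{(1)}\in\mathcal R(\E[TT^\top])$. For any $\epsilon>0$, the codes can be chosen so that $(M_0,M_1,M_2)$ takes at most $e^{n(I(S;W,U)+\epsilon)}$ values.
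\end{lemma}
\begin{proof}
Fine finite quantization approximates all the mutual informations and second moments involved, so we may assume finite alphabets. Take $r_0,r_1,r_2$ slightly above the entries of \eqref{eq:corner}. Draw $e^{nr_0}$ words from $P_W^{\otimes n}$. For each of them, draw independently $e^{nr_j}$ words from $P_{U_j|W}^{\otimes n}$, $j=1,2$.

Three successive uses of the covering lemma~\cite[Lemma 3.3]{EK} find a triple of words jointly typical with $S^n$, with probability tending to one. On failure, send a fixed triple. The expected number of jointly typical triples in the codebook has exponent arbitrarily close to
\[
r_0+r_1+r_2-I(U_1;U_2|W),
\]
and hence to $I(S;W,U)$. Markov's inequality yields one codebook with both properties.
\end{proof}
In the branching network, the encoder sends the index of the triple, and the relay forwards $(M_0,M_j)$ to receiver $j$. This gives \eqref{eq:branch}.

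By Lemma~\ref{lem:code} and time sharing, every convex combination $R'$ of Gaussian corner points is achievable. Let $R\in\R_+^3$ satisfy $c(R)\ge c(R')$. If $R_0\le R_0'$, send the excess common rate $R_0'-R_0$ on both private channels. If $R_0>R_0'$, send the excess private rates $(R_j'-R_j)^+$ on the common channel. In both cases the cut inequalities ensure that the messages fit. Since $\mathcal R(K)$ is closed, \eqref{eq:segment} completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:closed}}\label{sec:closed}
A common message can be repeated on both private channels. By Theorem~\ref{thm:main}, the minimum is therefore $2g(\lambda)$ for $\lambda=(0,\frac12,\frac12)$. This is the infimum, over Gaussian $W$, of
\begin{equation}\label{eq:sum}
\Theta+I(S;W)=I(S;W,U_1)+I(S;W,U_2)+I(U_1;U_2|S,W)\ge\max(I_{12},I_1+I_2).
\end{equation}

For $r\le0$, let $W$ be $\rho_2U_1-\rho_1U_2$ plus independent Gaussian noise. It is independent of $S$. The conditional correlation of $U_1,U_2$ moves from $1$ to $r$ as the noise grows. At the noise level where it vanishes, \eqref{eq:sum} equals $I_{12}$.

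For the third case, put $d_j=1-\rho_j^2$. The errors $S-\rho_jU_j$ have covariance $e=1-\rho_1^2-\rho_2^2+r\rho_1\rho_2$, and the stated range of $r$ is $d_1d_2\le e\le d_1$. Write $S=W+S'$ with independent summands and $\Var S'=d_1d_2/e\in[d_2,1]$. Let $\rho_jU_j=W+\E[S'|S'+N_j]$, with independent Gaussian noises chosen to give error variances $d_j$. This realizes $K$, and \eqref{eq:sum} equals $I_1+I_2$.

For the other cases, let $\rho_1',\rho_2',r'$ be the correlations of $K'$. In standardized coordinates, $2\Lambda=K'^{-1}+\diag(1,-1,-1)$. By Schur complements, $\Lambda$ is positive semidefinite, or definite, exactly when
\[
\begin{pmatrix}\rho_1'^2&\rho_1'\rho_2'-2r'\\ \rho_1'\rho_2'-2r'&\rho_2'^2\end{pmatrix}
\]
is. The determinant is $4r'(\rho_1'\rho_2'-r')$. Thus $K'=K$ satisfies \eqref{eq:kkt} when $0\le r\le\rho_1\rho_2$, and Step 2 of Section~\ref{sec:lower} gives the second case.

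Finally, let $r>\rho_2/\rho_1$, and suppose that some $K'$ satisfies \eqref{eq:kkt}. Then $W^\top\Lambda W=0$ almost surely, where $W=(W_S,W_1,W_2)\sim\N(0,K-K')$. There are three possibilities.
\begin{itemize}
\item If $\Lambda\succ0$, then $K'=K$, so $r\le\rho_1\rho_2$.
\item If $r'=0$, then $2\iota=\log\gamma(s)+\log\gamma(s|u_1,u_2)$. Hence $W_S=0$ and $b_1W_1+b_2W_2=0$, where the regression coefficients $b_j=\rho_j/K'_{U_j}$ are positive. This gives $r=\E[W_1W_2]\le0$.
\item If $r'=\rho_1'\rho_2'$, then $2\iota=\log\gamma(s|u_1)+\log\gamma(s|u_2)$. Hence $W_S=\theta_jW_j$, where $\E_\gamma[S|U_j]=\theta_jU_j$. So $\theta_j=\rho_j$, and the two errors have the same joint law under $K$ and $K'$. This gives $e=d_1d_2/K'_S\le d_1$, that is, $r\le\rho_2/\rho_1$.
\end{itemize}
Each is a contradiction, so the infimum is not attained. Lemma~\ref{lem:deg} gives $2g(\lambda)=2\min(\ell_1,\ell_2)=I_{12}+I_2$.

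\section{Proof of Theorem~\ref{thm:vector}}\label{sec:vector}
Identify $\R^2$ with $\mathbb C$. Let $\gamma_\vartheta$ be the circularly symmetric Gaussian law with
\[
\E|S|^2=1,\qquad\E|U_j|^2=2,\qquad\E[U_j\bar S]=1,\qquad\E[U_1\bar U_2]=\tfrac12e^{i\vartheta}.
\]
Its real covariance $K_\vartheta$ is positive definite for small $\vartheta$. For a law $P$ of $T$ with second-moment matrix $K_P$, put $\mathcal H(P)=h(U_1)+h(U_2)-h(T)-h(S)$. With reference law $\gamma_\vartheta$, define
\begin{equation}\label{eq:E}
\mathcal E_\vartheta(P)=D(T)+D(S)-D(U_1)-D(U_2)
=\mathcal H(P)-\mathcal H(\gamma_\vartheta)+\tfrac12\langle\Lambda_\vartheta,K_P-K_\vartheta\rangle ,
\end{equation}
where $\Lambda_\vartheta$ is smooth in $\vartheta$. We write $\mathcal H(K')$ and $\mathcal E_\vartheta(K')$ when $P=\N(0,K')$. As a function of $K'$, $\mathcal E_\vartheta$ is $\mathcal H$ minus its tangent at $K_\vartheta$.

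\subsection{Lower Bound for Gaussian Test Channels}
We claim that, for small $\vartheta$, we have $\Lambda_\vartheta\succ0$ and $\mathcal E_\vartheta(K')\ge0$ for all $K'\succ0$.

Let $Z$ be $S$ plus independent circular Gaussian noise of unit variance. Under $\gamma_0$, the outputs are independent given $Z$. The chain rule gives
\begin{equation}\label{eq:slack}
\mathcal E_0=[D(S)-D(Z)]+D(Z|U_1)+D(Z|U_2)+I(U_1;U_2|Z)+D(S|U,Z),
\end{equation}
a sum of nonnegative terms. For a translate of $\gamma_0$ by $(s,u_1,u_2)$, the first three vanish only if $s=0$ and $u_j/2=s$. Hence $\Lambda_0\succ0$.

Now let $\varepsilon^2=\mathcal E_0(K')\le1$. The formula for Gaussian divergences gives $D(Z)\le D(S)/2$, so $K'_S$ is within $O(\varepsilon)$ of its reference value. The term $D(Z|U_j)$ gives the same conclusion for the covariance of $Z$ given $U_j$. It also shows that $\E[Z|U_j]-U_j/2$ has $L^2$ norm $O(\varepsilon)$. These facts determine the covariance of $(Z,U_j)$ up to $O(\varepsilon)$. The term $I(U_1;U_2|Z)$ then does the same for the cross-covariance of the outputs. Thus $\delta:=\|K'-K_0\|=O(\varepsilon)$.

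For large $\delta$, $\mathcal E_0$ grows at least linearly, because $\Lambda_0\succ0$ and $\mathcal H\ge-2h(S)$. Altogether, $\mathcal E_0(K')\ge C\min(\delta,\delta^2)$ for some $C>0$.

In particular, $\mathcal H$ has a positive definite Hessian at $K_0$, and is convex on a ball around it. For small $\vartheta$ this ball contains $K_\vartheta$, so $\mathcal E_\vartheta\ge0$ on the ball. Outside it, the claim follows from $|\mathcal E_\vartheta-\mathcal E_0|=O(\vartheta)(1+\delta)$.

The right side of \eqref{eq:G3} is $2h_0+\mathcal H(K')$. By the claim, $\tilde R\in\mathcal G(K')$ and $K'\preceq\tilde K$ imply
\begin{equation}\label{eq:affine}
2\tilde R_0+\tilde R_1+\tilde R_2\ge2h_0+\mathcal H(\gamma_\vartheta)-\tfrac12\langle\Lambda_\vartheta,\tilde K-K_\vartheta\rangle .
\end{equation}
This affine inequality extends to the closed convex hull.

\subsection{Upper Bound}
Take $\vartheta=\pi/k$, with $k\ge3$ large enough for the claim. Put
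\[
\psi_j=\cos(k\arg U_j),\qquad\phi=\psi_1-\psi_2,\qquad P=(1+\epsilon\phi)\gamma_\vartheta .
\]
Expectations in this subsection are under $\gamma_\vartheta$. The pairs $(S,U_1)$ and $(S,U_2)$ have the same law, so $\E[\phi|S]=0$ and $P$ has the correct source marginal. Under a simultaneous rotation of $S,U_1,U_2$, the function $\phi$ has frequencies $\pm k$, whereas quadratic forms have frequencies $0,\pm2$. Hence $K_P=K_\vartheta$.

The pair $(U_1,e^{i\vartheta}U_2)$ has positive real correlation. Its entries are therefore conditionally i.i.d.\ given a Gaussian variable $V$. Since $e^{ik\vartheta}=-1$,
\[
\eta:=-\E[\psi_1\psi_2]=\E\big[\E[\psi_1|V]^2\big]>0 .
\]
The inequality is strict because Gaussian convolution is injective on bounded functions. We have $\E\psi_j^2=\frac12$ and $\E\phi^2=1+2\eta$. Projecting onto $\psi_j$ gives $\E[\E[\phi|U_j]^2]\ge\frac12(1+2\eta)^2$. Consequently
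\[
\mathcal E_\vartheta(P)\le\frac{\epsilon^2}2\big[(1+2\eta)-(1+2\eta)^2\big]+O(\epsilon^3)<0
\]
for small $\epsilon>0$. By \eqref{eq:E}, $\mathcal H(P)<\mathcal H(\gamma_\vartheta)$. Lemma~\ref{lem:code} with constant $W$ achieves $R_0=0$ and $R_1+R_2=2h_0+\mathcal H(P)$. This violates \eqref{eq:affine} at $K_\vartheta$.

\section{Proof of Theorem~\ref{thm:branch}}\label{sec:branch}
\subsection{Lower Bound for Gaussian Test Channels}
Put $q=1-\rho-\Delta>0$. The hypothesis reads $q(q+2\rho)<\rho\Delta$, and implies $\Delta>2q$. For any test channel,
\[
I(S;W,U)-R_b+\frac{\E\|S-U\|^2-2\Delta}{2\Delta}=\E\,D\big(P_{S-U|W,U}\,\|\,\N(0,\Delta I)\big)\ge0 .
\]
Consider convex combinations of Gaussian test channels that approach the prescribed $R_b$ and distortions. The divergence tends to zero on components whose total weight tends to one. The other components have nonnegative sum rates and can be ignored.

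On the former components, the covariances given $W$ satisfy $K_{S|W}=K_{U|W}+\Delta I+o(1)$. Let $\sigma_1^2,\sigma_2^2,r$ be the variances and correlation of $K_{U|W}$, with $r=0$ if $\sigma_1\sigma_2=0$. Up to $o(1)$, the sum rate is
\[
R_b+\frac12\log\frac{1-\rho^2}{Q},\qquad
Q=(1-r^2)\big[\Delta^2+\Delta(\sigma_1^2+\sigma_2^2)+(1-r^2)\sigma_1^2\sigma_2^2\big],
\]
and $K_{S|W}\preceq K_S$ gives $\sigma_1^2+\sigma_2^2-2r\sigma_1\sigma_2\le2q$.

For $r\ge0$, this constraint implies $\sigma_1^2+\sigma_2^2\le2q/(1-r)$. Hence
\[
Q\le(\Delta+q)(1+r)\big(\Delta+q-r(\Delta-q)\big),
\]
with equality when $\sigma_1^2=\sigma_2^2=q/(1-r)$. For $r<0$, the bound for $r=0$ applies. The maximum is attained at $r=q/(\Delta-q)\in(0,1)$. It is continuous in $q$, so the $o(1)$ terms are harmless.

At this maximum, $K_{U|W}$ has eigenvalues $p=q\Delta/(\Delta-2q)$ and $q$, in the directions $(1,1)$ and $(1,-1)$. The hypothesis gives $p<q+2\rho$, so $K_{U|W}\preceq K_S-\Delta I$. The least Gaussian sum rate is therefore attained by
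\[
U=W+U',\qquad S=W+S',\qquad S'=U'+N,
\]
where $W$, $U'\sim\N(0,K_{U|W})$ and $N\sim\N(0,\Delta I)$ are independent Gaussian vectors.

\subsection{Upper Bound}
We improve this $W$ by a Hermite perturbation, a device used for interference and fading channels by Abbe and Zheng~\cite{AZ}. Since $p/(p+\Delta)=r$, the fraction of the variance of $U'_j$ explained by $S'$ is
\[
x=\frac{1+r}2\,\frac p{p+\Delta}+\frac{1-r}2\,\frac q{q+\Delta}<r .
\]
For a centered function $\phi$ of $U'$, let
\[
B(\phi)=\|\E[\phi|S']\|_2^2+\|\phi\|_2^2-\|\E[\phi|U'_1]\|_2^2-\|\E[\phi|U'_2]\|_2^2 .
\]
Take $\phi=H_k(U'_1/\sigma_1)+H_k(U'_2/\sigma_2)$, where $H_k$ is the orthonormal Hermite polynomial. For standard Gaussians $G,G'$ with correlation $\theta$, we have $\E[H_k(G)|G']=\theta^kH_k(G')$. Therefore
\[
B(\phi)\le4x^k-2r^k(1+r^k)<0
\]
for large $k$. As $B$ is continuous in $L^2$, some bounded centered $\phi$ also has $B(\phi)<0$.

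Append to $W$ a sign $V$ with $\Pr(V=\pm1|W,T)=\frac12(1\pm\epsilon\phi(U'))$. The distortions do not change, and $I(S;W,V,U)=I(S;U)=R_b$. The sum rate in \eqref{eq:branch} changes by
\[
I(V;S')+I(V;U')-I(V;U'_1)-I(V;U'_2)=\frac{\epsilon^2}2B(\phi)+O(\epsilon^4).
\]
This is negative for small $\epsilon>0$, which proves the theorem.

\section{Conclusion and Discussion}
For Gaussian sources and scalar outputs, Gaussian test channels with time sharing attain the whole Gray-Wyner region, whatever second moments are prescribed. This can fail when both outputs are two-dimensional, or when a bottleneck precedes the private channels. We have not determined the optimal rates in those two settings. The case of one scalar and one vector output also remains open.

\appendices

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}
We omit the superscript $n$. Variances and orthogonality refer to $\gamma$.

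\subsection{Reduction to smooth densities of two variables}
By \eqref{eq:quad}, $Z$ is a linear functional of $(\sqrt a\,\Sigma_S^{-1/2}S,\sqrt b\,\Sigma_N^{-1/2}N)$ with squared norm at most $\Var Z$. Hence $Z=A+B$, where $A$ is linear in $S$, $B$ is linear in $N$, and
\begin{equation}\label{eq:AB}
\frac{\Var A}a+\frac{\Var B}b\le\Var Z .
\end{equation}
If $a=0$, then $A=0$ and the first term is omitted.

If $A$ is a multiple of $B$, then $D(Z)\le D(N)\le D(N|V)=D(S|V)$. If $B=0$, then $a=1$ and $D(Z)\le D(S)$. In both cases we are done.

Otherwise, choose orthonormal forms $X_1,X_2$ spanning $A,B$, with $X_2$ a positive multiple of $B$. After a common rescaling of $A,B,Z$,
\begin{equation}\label{eq:plane}
A=X_1+\sigma X_2,\qquad Z=X_1+\tau X_2,\qquad
\frac{1+\sigma^2}a+\frac{(\tau-\sigma)^2}b\le1+\tau^2 ,
\end{equation}
with $\tau>\sigma$, and hence $\tau>|\sigma|$.

Let $N^\perp$ be the part of $N$ orthogonal to $X_2$. Then $X_1$ is a function of $(V,N^\perp)$, so
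\[
D(X_2|X_1)\le D(X_2|V,N^\perp)\le D(S|V).
\]
Also $D(A)\le D(S)$. It suffices to show
\begin{equation}\label{eq:goal0}
D(Z)\le aD(A)+bD(X_2|X_1).
\end{equation}

View $X=(X_1,X_2)$ as a $2\times n$ matrix, and let $G$ be an independent standard Gaussian matrix. Replacing $X$ by $\sqrt{1-\epsilon}X+\sqrt\epsilon G$ does not increase the right side of \eqref{eq:goal0}, and makes $D(X)$ finite. Relative entropy is weakly lower semicontinuous, so we may assume $D(X)<\infty$. The goal becomes
\begin{equation}\label{eq:goal}
D(Z)+bD(X_1)\le aD(A)+bD(X).
\end{equation}

Let $f$ be the density of $X$ relative to the standard Gaussian law. Replace it by $\min(f,k)$, normalized. As $k\to\infty$, the right side of \eqref{eq:goal} converges by dominated convergence. Next, mix $f$ with the constant $1$ and repeat the smoothing above. Neither step increases the right side. By lower semicontinuity of the left side, we may thus assume that $f$, $1/f$ and the derivatives of $f$ of every order are bounded.

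\subsection{A function with a monotone gradient}
For $2\times2$ matrices $0\preceq J\preceq I$, define $f_J(x)=\E f(x+(I-J)^{1/2}G)$ and
\[
L(J)=\E\big[(f_J\log f_J)(J^{1/2}G)\big],\qquad
\Gamma(J)=\frac12\E\Big[\frac{\nabla f_J\,\nabla f_J^\top}{f_J}(J^{1/2}G)\Big].
\]
Here $\nabla f_J$ is a $2\times n$ matrix. Both functions are smooth in $J$. We have $L(0)=0$, $L(I)=D(X)$, and $L(vv^\top)=D(v^\top X)$ for unit vectors $v$. We use two further properties:
\begin{equation}\label{eq:mono}
dL=\langle\Gamma(J),dJ\rangle,\qquad
0\preceq\Gamma(J)\preceq\Gamma(J')\quad\text{if }J\preceq J' .
\end{equation}

The first is a form of the I-MMSE identity~\cite{GSV,PV}. To verify it, let $\nabla^2$ be the sum of the $2\times2$ Hessians in the $n$ columns. By the heat equation, the gradient of $L$ is
\[
\tfrac12\E\big[\nabla^2(f_J\log f_J)-(1+\log f_J)\nabla^2f_J\big]=\Gamma(J).
\]
The second follows from Jensen's inequality. Indeed, $(f_J,\nabla f_J)$ is a Gaussian average of $(f_{J'},\nabla f_{J'})$, and $(y,w)\mapsto\|v^\top w\|^2/y$ is convex.

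In particular, $L$ is convex along positive semidefinite directions.

\subsection{The case $\sigma\le0$}
For $\theta\in[0,1]$, let $m$ move affinely from $\sigma$ to $\tau$, and let $\zeta$ move affinely from $(1+\sigma^2)/a$ to $1+\tau^2$. Define $J_\theta$ by
\[
x^\top J_\theta x=\frac{(x_1+mx_2)^2}{\zeta}.
\]
This expression is convex in $\theta$. Since $J_0,J_1\preceq I$, we have $J_\theta\preceq I$ throughout. Moreover, $L(J_1)=D(Z)$, and $L(J_0)\le aD(A)$ by convexity along a ray.

By \eqref{eq:plane}, $\dot\zeta\ge\dot m^2/b>0$. With $y=(x_1+mx_2)/\zeta$,
\[
x^\top\dot J_\theta x=2\dot m x_2y-\dot\zeta y^2\le bx_2^2 .
\]
Therefore
\[
D(Z)-aD(A)\le b\int_0^1\Gamma_{22}(J_\theta)\,d\theta .
\]

Since $\sigma\le0<\tau$, $m$ vanishes at some $\theta_0\in[0,1)$, and $J_{\theta_0}\preceq\diag(1,0)$. Convexity on each side of $\theta_0$ gives $J_\theta\preceq\diag(1,l(\theta))$. Here $l$ falls affinely from $1$ to $0$ on $[0,\theta_0]$ and rises affinely from $0$ to $1$ on $[\theta_0,1]$; the first piece is absent if $\theta_0=0$. This map preserves Lebesgue measure. By \eqref{eq:mono},
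\[
\int_0^1\Gamma_{22}(J_\theta)\,d\theta\le\int_0^1\Gamma_{22}(\diag(1,l))\,dl=D(X)-D(X_1).
\]
This proves \eqref{eq:goal}.

\subsection{The case $\sigma>0$}
We reveal $A$ through decreasing Gaussian noise, as in stochastic localization~\cite{Eldan}, and stop at Ozarow's point of conditional independence.

Rotate the plane so that $A$, $X_1$ and $Z$ have the directions
\[
v_A=(1,0)^\top,\qquad v_1=(1,-\alpha)^\top,\qquad v_Z=(1,\beta)^\top .
\]
Here $\alpha=\sigma$ and $\beta=(\tau-\sigma)/(1+\sigma\tau)$, so $0<\alpha\beta<1$. For $\omega\in[\alpha\beta,1]$ and $k\in\{A,1,Z\}$, put
\[
\Omega=\diag(\omega,1),\qquad J=I-\Omega,\qquad
\Pi_k=\frac{\Omega v_kv_k^\top\Omega}{v_k^\top\Omega v_k},\qquad
M=b(\Omega-\Pi_1)+a\Pi_A-\Pi_Z .
\]
With $w=(\alpha,1)^\top$ and $w'=(\beta,-1)^\top$, direct calculation gives
\begin{equation}\label{eq:Pi}
\Pi_A=\omega v_Av_A^\top,\qquad
\Omega-\Pi_1=\frac\omega{\omega+\alpha^2}ww^\top,\qquad
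\Omega-\Pi_Z=\frac\omega{\omega+\beta^2}w'w'^\top .
\end{equation}
Also $\Omega v_Z=(\omega-\alpha\beta)v_A+\beta w$. By Cauchy-Schwarz, $M\succeq0$ is thus equivalent to
\begin{equation}\label{eq:M}
\frac{(\omega-\alpha\beta)^2}{a\omega}+\frac{\beta^2(\omega+\alpha^2)}{b\omega}\le\omega+\beta^2 .
\end{equation}
At $\omega=1$ this is \eqref{eq:AB}. At $\omega=\alpha\beta$ it holds because $b\ge1$. The left side of \eqref{eq:M} is convex in $\omega$ and the right side is affine. Hence $M\succeq0$ on the whole interval.

Define
\begin{align*}
\Phi(\Pi)&=L(J+\Pi)-L(J)-\langle\Gamma(J),\Pi\rangle,\\
\Psi(\omega)&=b\Phi(\Omega)+a\Phi(\Pi_A)-b\Phi(\Pi_1)-\Phi(\Pi_Z).
\end{align*}
By \eqref{eq:mono}, $\Phi(\Pi)\ge0$ for $0\preceq\Pi\preceq\Omega$. Differentiating in $\omega$,
\[
\frac d{d\omega}\Phi(\Pi)=\Big\langle\Gamma(J+\Pi)-\Gamma(J),\frac d{d\omega}(J+\Pi)\Big\rangle
-\Big\langle\frac d{d\omega}\Gamma(J),\Pi\Big\rangle .
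\]
For $\Pi=\Omega$ and $\Pi=\Pi_A$, the first term vanishes, since $J+\Pi$ is constant. For $\Pi=\Pi_1$ and $\Pi=\Pi_Z$ it is nonpositive, since $J+\Pi$ decreases in $\omega$ by \eqref{eq:Pi}. Finally, $\Gamma(J)$ decreases in $\omega$. Therefore
\[
\Psi'(\omega)\ge-\Big\langle\frac d{d\omega}\Gamma(J),M\Big\rangle\ge0 .
\]

At $\omega=\alpha\beta$ we have $v_1^\top\Omega v_Z=0$, so $\Pi_1+\Pi_Z=\Omega$. By \eqref{eq:mono},
\[
L(J+\Pi_1+\Pi_Z)-L(J+\Pi_1)\ge L(J+\Pi_Z)-L(J).
\]
That is, $\Phi(\Omega)-\Phi(\Pi_1)\ge\Phi(\Pi_Z)\ge0$. As $b\ge1$, we get $\Psi(\alpha\beta)\ge0$.

At $\omega=1$ we have $J=0$. Thus
\[
bD(X)+aD(A)-bD(X_1)-D(Z)=\Psi(1)+\langle\Gamma(0),M\rangle\ge0,
\]
which is \eqref{eq:goal}.

\section{Proof of Lemma~\ref{lem:deg}}\label{app:deg}
Let $W$ be $U_1$ plus Gaussian noise of vanishing variance. Then $R^{(1)}\to(I_1,0,I_{12}-I_1)$, so $g\le\ell_1$. Likewise $g\le\ell_2$. Thus $\mathcal C_j=\{g\ge\ell_j\}$, which is compact and convex.

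Suppose that $\lambda\notin\mathcal C_1\cup\mathcal C_2$. On every $\mathcal G(K')$ we have $c_0\ge I_{12}$ and $c_j\ge I_j$. Hence $(0,1,0)\in\mathcal C_1$ and $(0,0,1)\in\mathcal C_2$, and so $\lambda_0+\min(\lambda_1,\lambda_2)>0$. Since
\[
F_\lambda\ge\big(\lambda_0+\min(\lambda_1,\lambda_2)\big)\Theta,
\]
$\Theta$ stays bounded along a minimizing sequence. We may take the sequence to be convergent.

If $K'_{U_1}\to0$, then $\E[U_1|W]-U_1\to0$ in $L^2$. As $K\succ0$,
\[
c_2\ge I(S;\E[U_1|W],U_2)\to I_{12}.
\]
This would give $g(\lambda)\ge\ell_1(\lambda)$, a contradiction. The same argument excludes $K'_{U_2}\to0$. By \eqref{eq:G2}, $|K'|$ stays bounded away from zero. The limit is therefore a minimizer.

Now suppose that $\lambda\in\mathcal C_1\cap\mathcal C_2$. Put $\delta_j=I_{12}-I_j$. Then $g(\lambda)=\frac12(\ell_1+\ell_2)=\lambda\cdot\bar c$, where
\[
\bar c=(I_{12},\ I_{12}-\delta_1/2,\ I_{12}-\delta_2/2).
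\]
It suffices to find $K'\succ0$ with $\bar c\in c(\mathcal G(K'))$.

Rescale the outputs to have unit variances and correlation $r\in[0,1)$. After a linear change of the source, $S=b_1U_1+b_2U_2+N$ with independent $N\sim\N(0,I)$. Write $U_j=\sqrt r\,W+\sqrt{1-r}\,N_j$, with $W,N_1,N_2,N$ independent standard Gaussians. Then $K'\succ0$ and $\Theta=I_{12}$.

With $y_j=(1-r)\|b_{3-j}\|^2$, we have $\delta_j=\frac12\log(1+(1+r)y_j)\le\frac12\log(1+2y_j)$. Concavity of the logarithm gives
\begin{align*}
I_{12}-I(S;W,U_j)&=\tfrac12\log(1+y_j)\ge\delta_j/2,\\
I_{12}-I(S;W)&\ge\tfrac12\log(1+y_1+y_2)\ge(\delta_1+\delta_2)/2 .
\end{align*}
These are \eqref{eq:G1} and \eqref{eq:G3} for $\bar c$, and \eqref{eq:G2} holds with equality.

\end{document}
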